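# Exact Planning with Goal-Contingent Rewards Is Undecidable for Every Rational Discount Factor Other Than 1/N

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision processes with temporal logic rewards are usually solved by translation into a finite Markov decision process (MDP). The reward logic \$FLTL can also describe rewards that depend on the future, which its translation excludes. We study a basic case: a reward is credited now, provided that a goal is reached later. For every rational discount factor in (0,1) that is not the reciprocal of an integer, we prove that it is undecidable whether the optimal value exceeds a threshold, and that no algorithm always finds an optimal first action. This holds for finite, fully observable processes with a single goal. For reciprocals of integers, both problems are solvable. At every other rational discount factor, our construction also shows that exact optimisation of threshold probability and of conditional value-at-risk is undecidable in ordinary finite MDPs. A second construction, with four goals, gives undecidability at the same discount factors when an adversary replaces chance.

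## 1 INTRODUCTION

A decision process with non-Markovian rewards (NMRDP) rewards properties of execution sequences. The established way of solving one is to add enough history to each state to obtain an equivalent finite MDP (Bacchus et al., 1996). Thiébaux, Kabanza and Slaney (2002) showed how to build this expanded MDP during anytime search, by progressing formulae of a future-tense logic, \$FLTL.

That logic expresses more than their method handles. Some of its formulae, called *reward-unstable*, make the present reward depend on later states. Thiébaux et al. set these aside, and suggested the richer decision processes expressible in the logic as a subject for further research. Such rewards arise naturally. For instance, income from a project may be booked as it is earned, but kept only if the project is completed. It is therefore important to know whether a better translation or solution method could remove the restriction.

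We show that no exact method can. Consider a finite MDP in which the usual discounted sum of rewards is received if a goal is reached, and nothing is received otherwise. Fix any rational discount factor $\beta\in(0,1)$ such that $1/\beta$ is not an integer, for instance 0.9 or 0.99. Then it is undecidable whether the optimal value exceeds a threshold, and an optimal first action cannot be computed. Arbitrarily good approximations remain computable. When $1/\beta$ is an integer, exact solutions are computable too, so the condition is sharp among rational discount factors.

Undecidability in probabilistic planning normally comes from hiding the state (Madani et al., 2003). Here everything is observable. We use the accumulated reward to store an arbitrarily long word, which is thereby fixed before a probabilistic automaton runs on it.

The same idea applies to ordinary discounted MDPs. At the same discount factors, it proves undecidability for two classical criteria: the probability that the return reaches a threshold, and the conditional value-at-risk of the return. To our knowledge, the decidability of both was open.

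Section 2 recalls the background. Section 3 defines goal-contingent rewards and shows what can be computed about them. Section 4 proves the main theorem and its consequences. Section 5 treats non-deterministic domains, and Section 6 discusses related and future work.

## 2 BACKGROUND

### 2.1 DECISION PROCESSES AND \$FLTL

A *process* has a finite set $S$ of fully observable states labelled with propositions, an initial state $s_0$, finitely many actions, and rational transition probabilities $\Pr(s,\alpha,s')$. A policy chooses an action as a function of the states seen so far. Throughout, $\beta\in(0,1)$ is a fixed rational.

For an infinite state sequence $\Gamma$, we write $\Gamma_i$ for its state at stage $i$, $\Gamma(i)$ for the prefix ending there, and $\mathrm{pre}(\Gamma)$ for its set of prefixes. We put $x^+=\max(x,0)$.

The formulae of \$FLTL are built from literals and a constant \$ with $\wedge$, $\vee$, $\bigcirc$ (next) and weak until, from which $\Box$ (always) is defined. The relation $\Gamma\models_B f$ is that of linear temporal logic, with \$ true at stage $i$ iff $\Gamma(i)\in B$. Thiébaux et al. (2002) define $B_f$ as the intersection of the sets $B$ that make $f$ hold in every sequence. They call $f$ *reward-normal* if, for all $\Gamma$ and $B$, $\Gamma\models_B f$ is equivalent to $B_f\cap\mathrm{pre}(\Gamma)\subseteq B$.

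A *specification* is a finite set of pairs $(f:r)$, where we take the rewards $r$ to be rational.

### 2.2 UNDECIDABLE PROBLEMS

A *probabilistic automaton* $\mathcal A$ over $\{0,1\}$ has finitely many states, a rational initial distribution, a rational stochastic matrix for each letter, and a set of accepting states. Let $\mathcal A(w)$ be the probability of accepting $w$. Call $\mathcal A$ *nonempty* if $\mathcal A(w)>1/2$ for some $w$. We use three standard facts.

1. From a Turing machine one can compute a probabilistic automaton over $\{0,1\}$ that is nonempty iff the machine halts (Paz, 1971; see Rote, 2024, for complete proofs).
2. No computable set contains all machines that halt with output 0 and none that halt with output 1.
3. Halting is undecidable for deterministic two-counter machines started with zero counters (Minsky, 1967). An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

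## 3 REWARDS THAT DEPEND ON THE FUTURE

### 3.1 LANGUAGE AND SEMANTICS

The intended meaning of $\bigcirc p\to\$$ is that a reward is due now if $p$ holds next. A fixed set of prefixes such as $B_f$ cannot express this. We formalise it by minimising rewards along the sequence that actually occurs.

**Definition 1** *Let $B_f(\Gamma)=\bigcap\{B\subseteq\mathrm{pre}(\Gamma)\mid\Gamma\models_B f\}$. The* return *of $\Gamma$ under a specification $\phi$ is*

$$\sum_{(f:r)\in\phi}\ \ \sum_{i:\,\Gamma(i)\in B_f(\Gamma)}\beta^i r .$$

*$V^*$ is the supremum of the expected return over all policies, and $Q^*(\alpha)$ is the supremum over policies starting with $\alpha$. A first action $\alpha$ is* optimal *if $Q^*(\alpha)=V^*$.*

For reward-normal $f$ we have $B_f(\Gamma)=B_f\cap\mathrm{pre}(\Gamma)$, so this extends the original semantics of those formulae. We need only one kind of unstable formula.

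**Definition 2** *A* contingent formula *has the form $\Box(p\wedge\Diamond q\to\$)$, which abbreviates the \$FLTL formula $\Box(\neg p\vee\Box\neg q\vee\$)$. The proposition $q$ is its* goal. *A specification is contingent if all its formulae are.*

Suppose that the goals are $q_1,\dots,q_k$. Let $r_j(s)$ be the total reward of the formulae with goal $q_j$ whose proposition $p$ holds in $s$. The return is then the sum of $\beta^i r_j(\Gamma_i)$ over all $i,j$ such that $q_j$ holds at stage $i$ or later.

### 3.2 REWARDS AS ACCOUNTS

A fixed delay is harmless. A reward $r$ that depends on the next state can be replaced by a reward $r/\beta$ paid one step later.

Contingent rewards can be deferred in the same way. We regard $r_j(s)$ as a deposit in an account that earns interest and is paid out when $q_j$ holds. Let $r(s)=(r_1(s),\dots,r_k(s))$, and let $\Pi_s$ set to zero the coordinates whose goals hold in $s$. An expanded state is a pair $(s,x)$, where $x$ is the vector of balances, initially $x_0=r(s_0)$. The payment $\mathrm{pay}(s,x)$ is the sum of the coordinates of $x-\Pi_sx$. On moving to $s'$, the balances become

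$$x'=\beta^{-1}\Pi_sx+r(s').\tag{1}$$

The return equals the discounted sum of the payments. A contingent specification therefore describes an NMRDP in the usual sense, although its payments may be unbounded.

### 3.3 WHAT CAN BE COMPUTED

Put $C=\max_s\|r(s)\|_1$. If no further deposits were made, the value of $(s,x)$ would be

$$h_s(x)=\sup_\pi\sum_j x_j\,{\Pr}^\pi_s(\Diamond q_j).$$

This is an average-reward problem on the finite process that also records the set $J$ of goals seen, with reward $\sum_{j\in J}x_j$ at each step. Finite average-reward MDPs have deterministic stationary optimal policies (Puterman, 1994). Hence $h_s(x)=\max_{\rho\in F_s}\rho\cdot x$ for a computable finite set $F_s$ of rational vectors in $[0,1]^k$.

**Proposition 1** *For contingent specifications, $V^*$ can be computed to any precision $\varepsilon>0$, together with an $\varepsilon$-optimal policy.*

*Proof.* Suppressing the deposits after stage $n$ changes every return by at most $C\beta^{n+1}/(1-\beta)$. What remains is an $n$-step problem with terminal reward $h$, which backward induction solves exactly. ∎

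The next result marks the boundary of the main theorem. It combines reward shaping (Ng et al., 1999) with the truncation used to determinise discounted-sum automata (Boker and Henzinger, 2014).

**Proposition 2** *If $1/\beta$ is an integer, then for contingent specifications $V^*$ and all $Q^*(\alpha)$ are rational and computable.*

*Proof.* Scale the rewards to integers. By (1), all balances are then integers. Define

$$c(s,x,\alpha)=\mathrm{pay}(s,x)+\sum_{s'}\Pr(s,\alpha,s')\,h_{s'}\big(\Pi_sx+\beta r(s')\big)-h_s(x).$$

By telescoping, the value of the $n$-step problem above is $h_{s_0}(x_0)$ plus the optimal $n$-step discounted sum of $c$.

Without the terms $\beta r(s')$, the Bellman equation for $h$ would give $\max_\alpha c=0$. Since $h_s$ is 1-Lipschitz for $\|\cdot\|_1$, we get $|\max_\alpha c|\le C$. Optimal finite-horizon sums of $c$ thus have modulus at most $C/(1-\beta)$. They are unchanged if we replace $c$ by
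$$\bar c=\max\big(c,\,-2C/(1-\beta)-1\big),$$
because an action with so small a reward is never optimal.

Which vectors of the sets $F_s$ attain the maxima in $c$ depends on the signs of finitely many rational affine functions of $x$. For each choice of these vectors, $c$ is itself such a function. Let $\Lambda$ contain a positive multiple, with integer coefficients, of the linear part of each of these functions. Close $\Lambda$ under $\ell\mapsto\ell\circ\Pi_s$, which keeps it finite.

For a sufficiently large computable integer $T$, the values $\ell(x)$, $\ell\in\Lambda$, clipped to $[-T,T]$, determine all those signs. As $\bar c$ is bounded, they also determine $\bar c$. Take moreover $T\ge|\ell(r(s))|$ for all $\ell$ and $s$. We have
$$\ell(x')=\beta^{-1}\ell(\Pi_sx)+\ell(r(s')).$$
Since $\beta^{-1}\ge2$, if $|\ell(\Pi_sx)|\ge T$ then $|\ell(x')|\ge T$, with the same sign. So the clipped values can be updated from the clipped values alone.

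They therefore define a finite MDP with reward $\bar c$, whose values are rational and computable. Letting $n\to\infty$ gives $V^*$. Using $c$ in the first step gives $Q^*(\alpha)$. ∎

## 4 UNDECIDABILITY

From now on, $1/\beta$ is not an integer. Choose $L\ge2$ such that
$$\gamma=\beta^L=a/b\le1/9,$$
in lowest terms. Our assumption means that $a\ge2$. Note also that $b\ge9a$.

We group steps into *rounds* $0,1,2,\dots$ of $L$ steps each. To *deposit $d$ in round $i$* is to give reward $d/\gamma$ to the state at stage $(i+1)L$. This adds $d\gamma^i$ to the discounted sum. All other states have reward zero.

### 4.1 STORING A WORD IN AN ACCOUNT

The deposits up to round $m$ can set the discounted sum to a precision of $b^{-m}$. This is far finer than $\gamma^m=a^mb^{-m}$, the scale of the current deposit. The underlying residue argument is familiar from numeration in rational bases (Akiyama et al., 2008).

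**Lemma 1** *Let $m\ge0$.*

1. *The map $(d_1,\dots,d_m)\mapsto\sum_{i=1}^m d_i\gamma^i \bmod 1$ is a bijection from $\{0,\dots,b-1\}^m$ to $b^{-m}\mathbb Z/\mathbb Z$.*
2. *Every $\xi\in b^{-m}\mathbb Z$ with $|\xi|\le2$ equals $\sum_{i=0}^m d_i\gamma^i$ for some $d_0\in\{-b,\dots,b\}$ and $d_1,\dots,d_m\in\{0,\dots,b-1\}$.*

*Proof.* Multiply the sum by $b^m$. If two digit strings differ last at index $j$, the resulting integers differ by $(d_j-d'_j)a^jb^{m-j}$ modulo $b^{m-j+1}$. This is nonzero because $\gcd(a,b)=1$. The map is therefore injective, and both sets have $b^m$ elements.

For the second item, choose $d_1,\dots,d_m$ whose sum is congruent to $\xi$ modulo 1. That sum lies in $[0,9a/8]$, so the integer $d_0$ still needed has modulus at most $2+9a/8\le b$. ∎

The *code* of a word $w\in\{0,1\}^*$ is the digit string $(e_1,\dots,e_k)=(4w_1,\dots,4w_{k-1},8)$, where $k=k(w)=|w|+1$. Its value is $v(w)=\sum_{i=1}^k e_i\gamma^i\in(0,1]$.

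**Definition 3** *A number $X$* spells *$w$ after round $m$ if*
$$|X+\gamma^m v(w)|\le\gamma^{m+k(w)}.$$
*It spells $w$* strictly *if the inequality is strict.*

Thus $X$ spells $w$ if depositing the code of $w$ in the following rounds cancels $X$, to the precision of the last deposit.

**Lemma 2** *After a given round, a number spells at most one word. Every word is strictly spelt, after some round $m\ge1$, by a sum $\sum_{i=0}^m d_i\gamma^i$ with digits as in Lemma 1.*

*Proof.* No code is a prefix of another. So the codes of $w\ne w'$ first differ at an index $j\le\min(k(w),k(w'))$, and
$$|v(w)-v(w')|\ \ge\ 4\gamma^j-\frac{8\gamma^{j+1}}{1-\gamma}\ \ge\ 3\gamma^j\ >\ \gamma^{k(w)}+\gamma^{k(w')}.$$
This proves the first claim.

For the second, take $m\ge1$ with $a^m\gamma^{k(w)}\ge1$. This is possible because $a\ge2$. The point of $b^{-m}\mathbb Z$ nearest to $-\gamma^mv(w)$ is at distance at most $b^{-m}/2<\gamma^{m+k(w)}$ from it. Lemma 1 supplies the digits of that point. ∎

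### 4.2 THE PROCESS

Given a probabilistic automaton $\mathcal A$, we build a process $D_{\mathcal A}$ in which the agent makes two decisions.

1. **Writing.** Round 0 deposits $d_0$, drawn uniformly from $\{-b,\dots,b\}$. Each following round deposits an independent uniform digit $d_i\in\{0,\dots,b-1\}$. Independently, with probability 1/2, it is the last round of the phase. Call that last round $m$, and put $X=\sum_{i=0}^m d_i\gamma^i$.
2. **First decision.** The agent chooses *test* or *pass*.
3. **Reading.** Further rounds deposit independent uniform digits from $\{0,\dots,b-1\}$, with the same stopping rule. Call the last round $n$.
4. **Verdict.** If the agent chose *test* and $(d_{m+1},\dots,d_n)$ is the code of a word $w$, the verdict is that of a random run of $\mathcal A$ on $w$. Otherwise a fair coin decides between acceptance and rejection. On acceptance, $\eta$ is $+1$ or $-1$ with equal probability. On rejection, $\eta=0$. The deposit in round $n$ is $d_n+\eta$ instead of $d_n$.
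5. **Second decision.** The agent chooses *claim* or *abandon*. Each leads to an absorbing state with reward zero. The goal $q$ holds only in the state reached by *claim*.

This is a finite process. While reading, it stores either the current state of $\mathcal A$ or a flag saying that the coin will be used. Each round draws its digit and its stopping decision together. A non-final 0 or 4 advances $\mathcal A$, a final 8 asks for its verdict, and any other combination sets the flag.

Label the states that deposit $d$ with a proposition $p_d$, and all remaining states with $p_0$. The specification is
$$\phi_\beta=\{\,(\Box(p_d\wedge\Diamond q\to\$):d/\gamma)\ \mid\ -b\le d\le b\,\}.$$
Both phases end almost surely. The return is 0 after *abandon*, and after *claim* it is
$$G=\sum_{i=0}^n d_i\gamma^i+\eta\gamma^n .$$
The agent has seen every deposit, so the best second decision yields $G^+$.

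### 4.3 THE VALUE OF THE PROCESS

To obtain a threshold problem, we need the exact value of always passing. Expectations of this kind need not have a usable closed form. We chose $b$ equally likely digits so that this one does.

**Lemma 3** *Suppose that the agent always passes. Then $\mathsf E[G^+]$, $\mathsf E[\min(G,0)]$ and $\Pr(G\ge0)$ are computable rationals, independent of $\mathcal A$. This remains true if the two laws of $\eta$ are replaced by any other fixed rational laws on $\{-1,0,1\}$.*

*Proof.* Under *pass*, $\eta$ is independent of the digits and of $n$. Write $G=d_0+Z$. Then $Z$ is independent of $d_0$, and $|Z|<b$. Given $n$, the fractional part $\{Z\}$ is uniform on $b^{-n}\mathbb Z\cap[0,1)$, by Lemma 1 and because $\eta\gamma^n\in b^{-n}\mathbb Z$. Hence
$$\mathsf E\big[\{Z\}\mid n\big]=\frac{1-b^{-n}}2,\qquad \mathsf E\big[\{Z\}(1-\{Z\})\mid n\big]=\frac{1-b^{-2n}}6 .$$
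For $|z|<b$, direct summation gives
$$\sum_{j=-b}^{b}(j+z)^+=\frac{(b+z)(b+z+1)}2+\frac{\{z\}(1-\{z\})}2,$$
$$\#\{j\in\{-b,\dots,b\}\mid j+z\ge0\}=b+1+z-\{z\}.$$

Given $n$, the first two moments of $Z$ are fixed rational combinations of $1$, $\gamma^n$ and $\gamma^{2n}$. Averaging over $d_0$, we find that $\mathsf E[G\mid n]$, $\mathsf E[G^+\mid n]$ and $\Pr(G\ge0\mid n)$ are fixed, computable rational combinations of
$$1,\quad\gamma^n,\quad\gamma^{2n},\quad b^{-n},\quad b^{-2n}.$$
Finally, $n$ is the sum of two independent geometric variables, so $\mathsf E[t^n]=(t/(2-t))^2$ for $0<t\le1$. The claims follow, using $\min(G,0)=G-G^+$. ∎

Let $\theta$ be $\mathsf E[G^+]$ under *pass*. It depends only on $\beta$. We can now state the main result.

**Theorem 1** *Let $\beta\in(0,1)$ be rational, with $1/\beta$ not an integer. Fix the single-goal specification $\phi_\beta$ and the rational $\theta$, and take a finite process as input.*

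1. *It is undecidable, and in fact $\Sigma^0_1$-complete, whether $V^*>\theta$.*
2. *No algorithm returns an optimal first action for every input.*

*Proof.* Replacing $y$ by $y\pm\delta$, with a random sign, raises the expected positive part by
$$H_\delta(y)=\tfrac12\big((y+\delta)^++(y-\delta)^+\big)-y^+=\tfrac12(\delta-|y|)^+ .$$
This is positive for $|y|<\delta$ and zero for $|y|>\delta$.

Fix a history up to the first decision. The later digits have the same law under *test* and *pass*. They form the code of $w$ with probability $(2b)^{-k(w)}$. In that event, testing changes the probability of acceptance from $1/2$ to $\mathcal A(w)$. If they form no code, testing changes nothing. The advantage of testing is therefore
$$\Delta(m,X)=\sum_w(2b)^{-k(w)}\Big(\mathcal A(w)-\tfrac12\Big)\,H_{\gamma^{m+k(w)}}\big(X+\gamma^mv(w)\big).\tag{2}$$
It is optimal to test exactly when this is positive, so
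$$V^*=\theta+\mathsf E\big[\Delta(m,X)^+\big].$$

If $\mathcal A$ is empty, no term of (2) is positive, and $V^*=\theta$.

Suppose instead that $\mathcal A(w)>1/2$. By Lemma 2, some history of positive probability ends the writing phase with an $X$ that strictly spells $w$. The term for $w$ in (2) is then positive. All other terms vanish, because $X$ spells no other word. Hence $V^*>\theta$.

Fact 1 of Section 2.2 now gives $\Sigma^0_1$-hardness, and Proposition 1 shows that $V^*>\theta$ is semi-decidable.

For item 2, take a Turing machine. Construct automata $\mathcal A_0$ and $\mathcal A_1$ such that $\mathcal A_i$ is nonempty iff the machine halts with output $i$. Add an initial state with two actions, where action $i$ leads to $D_{\mathcal A_i}$. If the machine outputs $i$, then action $i$ has value greater than $\beta\theta$ and the other action has value $\beta\theta$. An algorithm returning optimal first actions would thus contradict Fact 2. ∎

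In particular, at these discount factors no computable translation into finite rational MDPs preserves optimal values. An anytime method can approach the optimal value by Proposition 1, but no such method always stops with an optimal policy.

### 4.4 CONSEQUENCES

Negative rewards are not essential, if we allow more goals.

**Corollary 1** *For the same discount factors, Theorem 1 also holds, with another fixed threshold, for the single formula $\Box\bigwedge_{d=-b}^{b}(p_d\wedge\Diamond q_d\to\$)$ with reward 1.*

*Proof.* Let *claim* lead to a random absorbing state in which each $q_d$ holds with probability $1/2+d/(2b)$. Let *abandon* do the same with probability $1/2$. Every state satisfies exactly one $p_d$. Given the history, the expected return is thus $1/(2(1-\beta))$ after *abandon*, and exceeds this by $\gamma G/(2b)$ after *claim*. The new optimal value is a fixed increasing affine function of the old one, so both reductions carry over.

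For semi-decidability on arbitrary inputs, truncate as in Proposition 1. The terminal reward still depends only on the history so far and on the set of goals seen afterwards. ∎

The construction also applies without temporal logic. Let $G$ be the discounted return of an ordinary MDP. For $0<\kappa<1$, its *conditional value-at-risk* is
$$\mathrm{CVaR}_\kappa(G)=\max_t\big(t+\kappa^{-1}\mathsf E[\min(G-t,0)]\big).$$
The maximum is attained whenever $\Pr(G<t)\le\kappa\le\Pr(G\le t)$ (Rockafellar and Uryasev, 2002).

**Theorem 2** *Let $\beta\in(0,1)$ be rational, with $1/\beta$ not an integer. For each of the criteria*
$$\Pr(G\ge0),\qquad\mathsf E[\min(G,0)],\qquad\mathrm{CVaR}_\kappa(G),$$
*it is undecidable whether a finite MDP with rational Markovian rewards has a history-dependent policy for which the criterion exceeds a threshold. The thresholds and $\kappa$ can be taken to be fixed rationals depending on $\beta$. This holds even if each trajectory contains at most one decision, between two actions.*

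*Proof.* Remove the second decision from $D_{\mathcal A}$ and pay all deposits unconditionally. We change only the laws of $\eta$.

For $\Pr(G\ge0)$, take $\eta=1$ on acceptance and $\eta=-1$ on rejection. Equation (2) then holds with $H_\delta$ replaced by the indicator of $[-\delta,\delta)$.

For $\mathsf E[\min(G,0)]$, take $\eta=0$ on acceptance and $\eta=\pm1$, equally likely, on rejection. Equation (2) then holds unchanged.

In both cases $H_\delta$ is nonnegative, positive for $|y|<\delta$, and zero for $|y|>\delta$. Lemma 3 provides the threshold, and the proof of Theorem 1 applies.

For CVaR, use the second of these processes. Let $\kappa$ be $\Pr(G<0)$ under *pass*, a rational in $(0,1)$. The CVaR of always passing is attained at $t=0$, and so is a computable rational. Take it as the threshold.

If $\mathcal A$ is nonempty, some policy strictly improves $\mathsf E[\min(G,0)]$, and hence the CVaR. If $\mathcal A$ is empty, apply (2) with $X-t$ in place of $X$. For every $t$, no policy improves $\mathsf E[\min(G-t,0)]$, so no policy improves the CVaR. ∎

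## 5 NON-DETERMINISTIC DOMAINS

Now let an adversarial environment choose the outcome of each action. We ask whether some policy guarantees a positive return. An account can still store a word, but there are no probabilities with which to check it. We check it by using further accounts to compare lengths of time.

### 5.1 COMPARING LENGTHS

In this section, $s,t,u$ denote rounds. For $s\le t$, put
$$g(s,t)=a^s/b^t .$$
Any sum $\sum_{i=s}^t d_i\gamma^i$ with integer digits is a multiple of $g(s,t)$. Conversely, by Lemma 1, every multiple of modulus at most $2\gamma^s$ is such a sum with $|d_i|\le b$.

**Definition 4** *A triple $s<t<u$* fits *if $2\gamma^u<g(s,t)<b^2\gamma^u$.*

Fitting is unaffected by shifting all three rounds equally. Fix $K$ with $a^K\ge b^4$.

**Lemma 4** *Let $s_1<s_1'<s_2<s_2'<t$, where the lengths $n_j=s_j'-s_j$ are multiples of $K$. Then $n_1=n_2$ iff there are $t',u_1,u_2$ with $t<t'<u_2<u_1$ such that $(s_j,t,u_j)$ and $(s_j',t',u_j)$ fit for $j=1,2$.*

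*Proof.* We have
$$g(s_j,t)/g(s_j',t')=b^{t'-t}/a^{n_j}.$$
If all four triples fit, both ratios lie in $(b^{-2},b^2)$. Then $a^{|n_1-n_2|}<b^4$, so $|n_1-n_2|<K$ and $n_1=n_2$.

Conversely, let $n_1=n_2$. Choose $t'>t$ so that the common ratio lies in $[1,b)$. Choose $u_j$ with $2\gamma^{u_j}<g(s_j',t')\le2\gamma^{u_j-1}$. All four triples fit, since
$$g(s_j',t')\le g(s_j,t)<2b\gamma^{u_j-1}\le b^2\gamma^{u_j}.$$
From $g(s_2',t')\le\gamma^{t'}$ we get $u_2>t'$. Since $s_2'-s_1'>K$, we also have $g(s_1',t')\le\gamma\,g(s_2',t')\le2\gamma^{u_2}$, which gives $u_1>u_2$. ∎

### 5.2 ENCODING A COMPUTATION

We encode a run of a two-counter machine as a binary word, whose 1s we call *marks*. Each step of the run contributes two *records*, one per counter. A record consists of eight marks
$$\mu_0<\mu_1<\mu_2<\mu_3<t<t'<u_2<u_1 .$$
They satisfy $\mu_2-\mu_1=\mu_3-\mu_2=K$ and $\mu_1-\mu_0=K(c+1)$, where $c\ge0$ is the value of the counter before the step.

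A finite automaton can check this format and recognise when $c=0$. It can therefore check that both counters start at zero, follow the control state of the machine, and check that the last step halts. Call the words it accepts *well formed*.

Suppose that a step changes a counter by $\delta\in\{-1,0,1\}$. That counter's next record is correct iff its interval $[\mu_0,\mu_2]$ has the same length as $[\mu_0,\mu_{2+\delta}]$ in the present record. Apply Lemma 4 to these two intervals, using the last four marks of the later record as $t,t',u_2,u_1$. Call the resulting four triples *required*.

By Lemma 4, the machine halts iff there is a well-formed word all of whose required triples fit. Each required triple lies within three consecutive records, so finite memory suffices to locate its marks.

**Theorem 3** *Let $\beta\in(0,1)$ be rational, with $1/\beta$ not an integer. There is a contingent specification with four goals for which it is undecidable whether a finite non-deterministic domain has a policy giving every trajectory a positive return.*

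*Proof.* Let $G_j$ be the discounted sum of the deposits with goal $q_j$. Given a two-counter machine, we build the following game.

1. The agent chooses digits in $\{-b,\dots,b\}$ for rounds $0,\dots,m$, stopping when it wishes.
2. It then plays the code of a word, one digit per round, ending in round $n$. A word that is not well formed leads to a dead end with no goal. Writing $W$ for the sum of $d_i\gamma^i$ over both phases, the deposits make $G_1=\gamma^n+W$ and $G_2=\gamma^n-W$.
3. At most once, on seeing the first mark $s$ of a required triple $(s,t,u)$, the environment may *challenge* that triple and name one of the two players. That player chooses separate digits in $\{-b,\dots,b\}$ for rounds $s,\dots,t$, with discounted sum $Y$. The challenge lapses if the word ends before the mark $u$ appears.
   - If the agent is named, the deposits make $G_3=Y$ and $G_4=b^2\gamma^u-Y$.
   - If the environment is named, they make $G_3=\gamma^u-Y$ and $G_4=Y-2\gamma^u$.
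4. After round $n$, the environment selects $q_1$ or $q_2$, or invokes a standing challenge. In the latter case, the opponent of the named player selects $q_3$ or $q_4$. The game enters an absorbing state where only the selected goal $q_j$ holds, and the return is $G_j$.

No goal holds anywhere else. The game has finite control, and the moves of a round fit in $L\ge2$ steps. All deposits are integers of modulus at most $b^2$, so one specification serves for all machines.

*Suppose that the machine halts.* The agent takes a well-formed word whose required triples fit, spells it strictly by Lemma 2, and plays its code. Then $G_1,G_2>0$.

If the agent is named in a challenge, it knows $t$ and makes $Y=g(s,t)$, which gives $G_3,G_4>0$. If the environment is named, $Y$ is a multiple of $g(s,t)>2\gamma^u$. So either $Y\le0$ or $Y>2\gamma^u$, and the agent can select a goal with positive return.

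*Suppose that the machine does not halt.* Plays that reach no goal have return zero, so the agent must finish both phases. After phase 1, its sum spells at most one word $w$. If it then plays a word that its sum does not spell, $|W|>\gamma^n$, and the environment selects a goal with negative return.

It remains to consider a well-formed $w$. The environment can determine $w$ in advance. It challenges a required triple of $w$ that does not fit.

- If $g(s,t)\ge b^2\gamma^u$, it names the agent. No multiple of $g(s,t)$ lies strictly between $0$ and $b^2\gamma^u$, so $G_3\le0$ or $G_4\le0$.
- If $g(s,t)\le2\gamma^u$, it names itself. It makes $Y$ the least multiple of $g(s,t)$ that is at least $\gamma^u$. Then $Y\le2\gamma^u$, so $G_3\le0$ and $G_4\le0$.

If the agent departs from $w$ after the challenge, the environment uses $q_1$ or $q_2$ as before. Thus no policy guarantees a positive return. ∎

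Here too, the temporal logic can be removed.

**Corollary 2** *At the same discount factors, the winner is undecidable in finite two-player games of perfect information where one player must make five discounted sums nonnegative. It is also undecidable with one discounted sum, if that player has imperfect information and does not observe the rewards.*

*Proof.* The agent's winning condition above is open, so the game is determined. Hence it is undecidable whether the environment wins. Give the environment the four sums $-G_j$, now paid unconditionally, and a fifth sum that is initially zero.

Let $M$ be the largest modulus of a reward, divided by $1-\beta$. Say that a sum is *lost* at stage $i$ if its partial sum is below $-M\beta^i$. Its total is then certain to be negative.

Allow the environment, at any stage, to *write off* any of the four sums, once each. This adds a reward $3M/\beta^2$ to that sum at the next stage. If done as soon as the sum is lost, it makes the total nonnegative. When $q_j$ is reached, the fifth sum receives $-1$ if sum $j$ has been written off, and sum $j$ can no longer be written off.

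If the environment wins the original game, it wins the new one by writing off each sum when it is first lost. The selected sum is never lost, and a sum that is never lost has a nonnegative total. Conversely, a win in the new game leaves the selected sum nonnegative without a write-off, and so is a win in the original game.

For imperfect information, let the opponent secretly choose at the start which of the five sums is paid. ∎

## 6 RELATED AND FUTURE WORK

The reward language and the notion of reward-instability are due to Thiébaux et al. (2002). Slaney (2005) studies stability in depth and proves that reward-normality is decidable. The planning methods of Thiébaux et al. (2006) retain the restriction to normal formulae. Theorem 1 shows that, once unstable formulae are read along the actual trajectory, some restriction is necessary for any exact method.

Other ways of combining discounting with the future behave differently. Alur et al. (2023) translate uniformly discounted LTL into finite reward machines. Hahn et al. (2024) solve processes in which the agent makes $\omega$-regular promises that it must keep. In our setting the agent may leave a goal unreached, and whether it should do so depends on the accumulated balance.

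The undiscounted counterpart of our single-goal problem is the partial stochastic shortest path problem. Piribauer and Baier (2020) prove that problem, and undiscounted CVaR optimisation, at least as hard as the Skolem problem, whose decidability is open. Our results give unconditional undecidability for the discounted versions. They do not settle the undiscounted ones.

Threshold probabilities of discounted returns were studied by White (1993), and CVaR by Bäuerle and Ott (2011). Brázdil et al. (2013) give approximation algorithms for an equivalent threshold problem about wealth earning interest, a view that we use in Section 3.2. Randour et al. (2017) solve a gap version of discounted percentile queries. They relate the exact version to the *target discounted-sum problem*, which asks whether some infinite sequence of given weights has a prescribed discounted sum (Boker et al., 2015). Multi-objective discounted problems meet the same obstacle (Chatterjee et al., 2013). Theorem 2 and Corollary 2 bypass this problem and leave it open.

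The nearest undecidability results that we know use either hidden state (Madani et al., 2003) or several discount factors (Boker and Hefetz, 2023). From the former we take the use of probabilistic automata in planning reductions. The new ingredients are the storage of a word in the return, the exactly solvable reference policy of Lemma 3, and the comparison of lengths in Lemma 4.

Several questions remain. We do not know whether Theorem 3 holds with a single goal, or whether $\Pr(G\ge0)$ can be compared with a rational in a Markov chain, where there is no decision at all. For planning, the most useful next step would be to identify large classes of unstable formulae that admit exact solution at every discount factor.
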